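\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\barf}{\overline{f}}
\newcommand{\haf}{\widehat{f}}
\newcommand{\haA}{\widehat{A}}
\newcommand{\tr}{\intercal}
\newcommand{\Walk}{\mathsf{Walk}}

\title{Root-$n$ Stochastic Approximation with\\ Singular and Nonsmooth Mean Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical $n^{-1/2}$ rate of stochastic approximation requires a nonsingular Jacobian at the root. In Q-learning with neural networks the Jacobian may be singular or undefined, and roots need not be isolated. This paper shows that none of these defects limits the rate at which the residual can be reduced. A single algorithm, making one pass through Markovian data with logarithmic memory, is shown to converge for every Lipschitz subanalytic mean field on a cube. Its residual approaches the minimum at rate $n^{-1/2}$, with a leading term that depends only on the noise. No stability, non-degeneracy, uniqueness or differentiability assumption is imposed, and the optimal asymptotic covariance is recovered at a unique regular root. For analytic fields, a simple modification of Zap stochastic approximation attains the same almost sure rate whenever its estimates are bounded and approach the roots. The proofs use resolution of singularities to continue the Newton-Raphson flow through a singular set.
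\end{abstract}

\section{Introduction}

Two basic questions about a reinforcement learning algorithm are whether it converges, and how quickly. For a large class of algorithms these are questions in the theory of stochastic approximation (SA). A Markov chain $\{\Phi_n\}$ is observed, and the goal is to solve
\begin{equation}\label{e:root}
\barf(\theta)=0,\qquad \barf(\theta):=\E[f(\theta,\Phi_n)],\qquad \theta\in\R^d,
\end{equation}
with the expectation in steady state. In Q-learning, $f$ is a temporal difference multiplied by an eligibility vector, and \eqref{e:root} is the projected Bellman equation.

Write $A(\theta)=\partial_\theta\barf(\theta)$. Chen, Devraj, Lu, Bu\v{s}i\'c and Meyn \cite{zap} base their treatment of nonlinear function approximation on the \emph{Newton-Raphson flow}
\begin{equation}\label{e:NR}
\tfrac{d}{dt}w_t=-A(w_t)^{-1}\barf(w_t),\qquad\text{for which}\qquad \barf(w_t)=e^{-t}\,\barf(w_0).
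\end{equation}
The decay of the residual $\barf(w_t)$ does not depend on the geometry of the problem. Since $A$ may be singular, their Zap algorithm is designed to follow the regularized flow
\begin{equation}\label{e:regNR}
\tfrac{d}{dt}w_t=-[\varepsilon I+A(w_t)^\tr A(w_t)]^{-1}A(w_t)^\tr\barf(w_t).
\end{equation}
Their convergence theory assumes that $\|\barf\|$ is coercive and has no stationary points other than roots. Their discussion of rates also assumes a unique root $\theta^*$, near which $f$ is smooth and at which $A_*=A(\theta^*)$ is nonsingular. The target is then a Central Limit Theorem (CLT) with the optimal covariance
\begin{equation}\label{e:opt}
\Sigma^*_\theta=A_*^{-1}\Sigma_\Delta(A_*^{-1})^\tr ,
\end{equation}
where $\Sigma_\Delta$ is the asymptotic covariance of $\{f(\theta^*,\Phi_n)\}$.

These assumptions are difficult to reconcile with neural networks. Symmetries and redundant units produce continua of roots, at which the Jacobian is singular. The maximum in the Bellman equation destroys smoothness. Even for a linear architecture there may be several roots or none \cite{mehmey}. The effect on the rate can be severe. If $\barf(\theta)=-\theta^3$ near the origin, then \eqref{e:regNR} gives $|w_t|\sim(\varepsilon/12t)^{1/4}$. Step-size $1/n$ corresponds to $t\approx\log n$, so the residual decays as $(\log n)^{-3/4}$.

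The difficulty is not statistical. Denote the empirical noise by
\begin{equation}\label{e:N}
N_n(\theta)=\frac1n\sum_{i=1}^n\bigl[f(\theta,\Phi_i)-\barf(\theta)\bigr].
\end{equation}
If $\theta^*$ is a root and $\hat\theta$ minimizes the empirical residual $\|\barf+N_n\|$, then
\begin{equation}\label{e:batch}
\|\barf(\hat\theta)\|\le\|N_n(\hat\theta)\|+\|N_n(\theta^*)\| ,
\end{equation}
which is of order $n^{-1/2}$ whatever the singularity. However, this estimator stores all of the data and revisits it at every step of a global optimization. The question addressed here is whether an algorithm that discards each observation after using it can do as well. Equivalently: does the geometry-free rate in \eqref{e:NR} have a stochastic counterpart?

\paragraph{Contributions}
\textbf{(i)} The answer is affirmative for every Lipschitz subanalytic mean field (Theorem~\ref{t:main}). The \emph{multiscale SA} algorithm introduced here evaluates $f$ at most three times per observation and stores $O(\log n)$ vectors. Its estimates converge to a global minimizer of $\|\barf\|$ and satisfy the analog of \eqref{e:batch} up to $o(n^{-1/2})$. At a unique regular root it attains \eqref{e:opt}. The result covers Q-learning with ReLU networks and with ties in the greedy policy.

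\textbf{(ii)} For analytic fields, two changes to the Zap algorithm remove the slowdown at singular roots (Theorem~\ref{t:zap}). The regularization is set by a trust region, and the running averages are corrected whenever the parameter moves.

\smallskip\noindent
\textbf{\emph{Trust-Region Zap Algorithm:}} Let $g=(f,\partial_\theta f)$ and $t_k=k(k+1)/2$. Let $g_k(\theta)$ be the average of $g(\theta,\Phi_i)$ over $t_{k-1}<i\le t_k$. Initialize $\theta_0=\theta_1$ and $\widehat g_0=0$. For $k\ge1$,
\begin{subequations}\label{e:TR}
\begin{align}
\widehat g_k=(\haf_k,\haA_k)&=g_k(\theta_k)+\frac{t_{k-1}}{t_k}\bigl[\widehat g_{k-1}-g_k(\theta_{k-1})\bigr],\label{e:TRa}\\
\theta_{k+1}&=\theta_k+v_k,\qquad v_k\in\mathop{\rm arg\,min}_{\|v\|\le1/k}\|\haf_k+\haA_kv\|.\label{e:TRb}
\end{align}
\end{subequations}
One may take $v_k=-[\varepsilon_kI+\haA_k^\tr\haA_k]^{-1}\haA_k^\tr\haf_k$ for a suitable $\varepsilon_k\ge0$, with a pseudo-inverse when $\varepsilon_k=0$ \cite{more}. Only $O(\sqrt n)$ such steps are computed in the course of $n$ observations.

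\textbf{(iii)} The main technical result is a bound on the time a random walk needs to reach the bottom of a singular, nonsmooth valley when the height of the valley must be estimated from data (Proposition~\ref{t:walk}).

The results are asymptotic. The tuning of the multiscale algorithm was chosen to keep the proof short, and its transient may be extremely long.

\paragraph{Literature review}
The covariance \eqref{e:opt} is attained at regular roots by stochastic Newton-Raphson \cite{rup} and by averaging \cite{poljud}. It was the original motivation for Zap Q-learning \cite{devmey}. Extensions allow a smooth manifold of minimizers that is non-degenerate in the normal directions \cite{derkas}, or a nonsmooth problem that is regular along an active manifold \cite{ddj}. Single-pass algorithms that match the batch estimator are known for strongly convex problems \cite{fgks}. A recent analysis of stochastic Gauss-Newton methods obtains a root-$n$ residual bound in which conditioning does not enter the leading term \cite{agn}.

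For general singularities the standard tool is the \L ojasiewicz inequality. Tadi\'c \cite{tad} obtains rates for stochastic gradient search that depend on the \L ojasiewicz exponent. For nonsmooth tame objectives, convergence to stationary points is proved without a rate in \cite{ddkl}. For smooth minimization under a global \L ojasiewicz inequality, variance reduction yields an $n^{-1/2}$ rate even at the weakest exponent \cite{fehk,fbkh}. Theorem~\ref{t:zap} carries this idea over to root finding with Markovian noise. The correction \eqref{e:TRa} is a block form of the estimators in \cite{cutora,mou}. We know of no earlier result giving a root-$n$ rate for all Lipschitz subanalytic fields.

Theorem~\ref{t:main} draws on several established ideas. Resolution of singularities is the basis of Watanabe's theory of batch and Bayesian estimation in singular models \cite{wat}. Annealing was studied in SA by Gelfand and Mitter \cite{gelmit}, and hitting times were used in place of mixing times in \cite{zlc}. Keeping a noisy estimate in the state of a Metropolis chain is the pseudo-marginal method \cite{androb}. The telescoping sum of differences comes from multilevel Monte Carlo \cite{gil}, and the eigenvalue bound uses the path method of \cite{diastr}.

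\section{Stochastic Approximation at Singular Roots}\label{s:main}

\paragraph{Preliminaries}
The function $f$ takes values in $\R^m$, where $m$ need not equal $d$. The multiscale algorithm searches a cube, taken to be $\Theta=[0,1]^d$. For that algorithm we extend $f$ to $\R^d$ by setting $f(\theta,z)=f(\Pi\theta,z)$, where $\Pi$ is the projection onto $\Theta$. The \emph{excess residual} is
\[
F(\theta)=\|\barf(\theta)\|-\min_{\theta'\in\Theta}\|\barf(\theta')\| .
\]
It equals $\|\barf(\theta)\|$ when $\Theta$ contains a root. When $m=1$ and $f$ is a non-negative loss, it is the excess risk.

A set is \emph{subanalytic} if it is locally a projection of a bounded set described locally by finitely many analytic equations and inequalities. A continuous function on a cube is subanalytic if its graph is. This class contains the restrictions of real analytic functions and of continuous semialgebraic functions. It is closed under sums, products, finite maxima and composition \cite{biemil,vdm}.

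\paragraph{Algorithm}
Let $n_k=\lceil e^{\sqrt k}\rceil$, so that $k\approx\log^2n_k$ and $n_{k+1}/n_k\to1$. Stage $k\ge3$ uses the observations $\Phi_i$ with $n_k<i\le n_{k+1}$. Within this stage write
\[
n=n_k,\qquad B=\lceil n/k^4\rceil,\qquad \tau=n^{-1/(5d)} .
\]
The algorithm compares parameters through calls $D_M(\theta,\theta')$. Such a call skips $k$ observations, and returns the average of $f(\theta,\Phi_i)-f(\theta',\Phi_i)$ over the next $M$.

\smallskip\noindent
\textbf{\emph{The subroutine $\Walk(\theta,y,T)$.}} The inputs are $\theta\in\Theta$, an estimate $y$ of $\barf(\theta)$, and a temperature $T$. Put $h=T/k^{10}$, and let $J$ be the largest integer with $2^Jh\le k^{-8}$. The state consists of points $x_0,\dots,x_{J-1}\in\R^d$ and vectors $\xi_0,\dots,\xi_{J-1}\in\R^m$. An additional point $x_J=\theta$ is held fixed. The point $x_0$ is the candidate parameter, and $\xi_j$ estimates $\barf(x_j)-\barf(x_{j+1})$. Hence $y+\sum_j\xi_j$ estimates $\barf(x_0)$. Define
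\begin{equation}\label{e:H}
E(x)=\sum_{j=0}^{J-1}\frac{\|x_j-x_{j+1}\|}{k2^jh},\qquad
H(x,\xi)=\frac1T\Bigl\|y+\sum_{j=0}^{J-1}\xi_j\Bigr\|+E(x).
\end{equation}
Start from $x_j=\theta$ and $\xi_j=0$ for all $j$, and repeat the following $B$ times.
\begin{enumerate}
\item[(a)] Select $j\in\{0,\dots,J-1\}$ with probability $\frac12 4^{-j}$. With the remaining probability do nothing.
\item[(b)] Form $x'$ by moving $x_j$ a distance $2^jh$ in one of the $2d$ coordinate directions, chosen uniformly. Form $\xi'$ by redrawing $\xi'_l=D_{4^l}(x'_l,x'_{l+1})$ for $l=j$ and, if $j\ge1$, for $l=j-1$.
\item[(c)] Accept $(x',\xi')$ with probability $\min\{1,e^{H(x,\xi)-H(x',\xi')}\}$.
\end{enumerate}
Return $\Pi x_0$ for the visited state at which $\|y+\sum_j\xi_j\|$ was smallest.

\smallskip\noindent
\textbf{\emph{Multiscale SA Algorithm:}} Initialize $\theta_3\in\Theta$ and $\haf_3=0$. Stage $k$ has three steps.
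\begin{enumerate}
\item \emph{Restart.} Draw $M=\lceil\sqrt B\rceil$ uniform points $\theta'\in\Theta$, one at a time, and give each the score $\|\haf_k+D_M(\theta',\theta_k)\|$. If the smallest score is less than $\|\haf_k\|-\tau$, let $\theta$ be the corresponding point. Otherwise let $\theta=\theta_k$.
\item \emph{Anneal.} For each temperature $T=2^ik^5/\sqrt n\le4\tau$ with integer $i\ge0$, in decreasing order, compute $y=\haf_k+D_B(\theta,\theta_k)$ and replace $\theta$ by $\Walk(\theta,y,T)$.
\item \emph{Average.} Set $\theta_{k+1}=\theta$ and
\begin{equation}\label{e:avg}
\haf_{k+1}=\frac1{n_{k+1}}\Bigl[n_k\haf_k+\sum_{i=n_k+1}^{n_{k+1}}f(\theta_k,\Phi_i)\Bigr]+D_B(\theta_{k+1},\theta_k).
\end{equation}
\end{enumerate}
The sum in \eqref{e:avg} is accumulated alongside the calls to $D$. If the calls are unfinished at time $n_{k+1}$ they are abandoned. In that case $\theta_{k+1}=\theta_k$, and the last term of \eqref{e:avg} is omitted.

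Since $J=O(\log n)$, the algorithm stores $O((d+m)\log n)$ numbers. It uses no derivatives, and requires no knowledge of a Lipschitz constant, a mixing time or a \L ojasiewicz exponent.

\paragraph{Convergence Analysis}\mbox{}

\smallskip\noindent\textbf{Assumptions:}
\begin{itemize}
\item[\textbf{(A1)}] The Markov chain $\{\Phi_n\}$ is uniformly ergodic, with invariant distribution $\varpi$.
\item[\textbf{(A2)}] On each compact set, $f(\cdot,z)$ is bounded and Lipschitz continuous, uniformly in $z$.
\item[\textbf{(A3)}] $\barf$ is subanalytic on $\Theta$.
\end{itemize}
The state space of the chain may be infinite. Every finite, irreducible and aperiodic chain satisfies (A1).

\begin{theorem}\label{t:main}
Under (A1)--(A3), the following hold for the multiscale SA algorithm.
\begin{enumerate}
\item[(i)] Almost surely, $\theta_k$ converges to a limit $\theta_\infty$ that minimizes $\|\barf\|$ over $\Theta$.
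\item[(ii)] Almost surely,
\begin{equation}\label{e:main}
F(\theta_{k+1})\le2\|N_{n_k}(\theta_\infty)\|+o(n_k^{-1/2}).
\end{equation}
In particular, $\{\sqrt{n_k}\,F(\theta_k)\}$ is tight, and $F(\theta_k)=O\bigl(\sqrt{\log\log n_k/n_k}\bigr)$ a.s.
\item[(iii)] Suppose also that $m=d$, that $\barf$ has a unique root $\theta^*$ in $\Theta$, that $\theta^*$ is interior, and that $\barf$ is bi-Lipschitz near $\theta^*$. Then $\sqrt{n_k}\,\barf(\theta_k)\Rightarrow\mathcal N(0,\Sigma_\Delta)$. If $\barf$ is differentiable at $\theta^*$, then $\sqrt{n_k}(\theta_k-\theta^*)\Rightarrow\mathcal N(0,\Sigma^*_\theta)$.
\end{enumerate}
\end{theorem}

The recursion \eqref{e:TR} has fixed dimension and uses no random search. It evolves on all of $\R^d$, and requires smoothness:
\begin{itemize}
\item[\textbf{(A4)}] $\partial_\theta f$ exists and satisfies (A2), and $\barf$ is real analytic on $\R^d$.
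\end{itemize}

\begin{theorem}\label{t:zap}
Let $\{\theta_k\}$ be generated by \eqref{e:TR}, under (A1), (A2) and (A4). Almost surely on the event that $\{\theta_k\}$ is bounded, $\|\barf(\theta_k)\|$ converges and one of the following holds.
\begin{enumerate}
\item[(i)] $\|\barf(\theta_k)\|=O\bigl(\sqrt{\log\log t_k/t_k}\bigr)$.
\item[(ii)] Some limit point $\theta^\circ$ satisfies $\barf(\theta^\circ)\neq0$ and $A(\theta^\circ)^\tr\barf(\theta^\circ)=0$.
\end{enumerate}
\end{theorem}
The non-degeneracy assumption of \cite{zap} excludes (ii). No condition is placed on the Jacobian at a root.

\paragraph{Convergence Rate}
In the two theorems, $n_k$ and $t_k$ count observations, and consecutive values have ratio tending to one. The rates therefore hold at every sample size for the most recent estimate.

The order $n^{-1/2}$ cannot be improved, since $f(\theta,z)=z-\theta$ is the problem of estimating a mean. The leading term in \eqref{e:main} is the one in \eqref{e:batch}: the singularity affects only the remainder. The rates concern the residual. At a singular root the parameter itself may converge more slowly.

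\paragraph{Overview of Proof of Theorem~\ref{t:main}}
Complete proofs of both theorems are in the appendix.

After resolution of singularities, $F$ is a monomial in local coordinates, up to a positive factor. Shrinking the smallest coordinate that appears in the monomial gives a path on which $F$ decays geometrically, as in \eqref{e:NR}. Starting from level $T$, this path has length $O(T^\nu)$ for some $\nu>0$. For analytic fields its tangent is an approximate Newton step, which leads to Theorem~\ref{t:zap}.

The same paths do not compress volume by much. It follows that the valley $\{F\le T\}$ has no bottleneck between its upper and lower parts. A Metropolis walk with steps of size about $T$ then descends in about $T^{2\nu-2}$ steps. At $T\approx n^{-1/2}$ this is $n^{1-\nu}$, which is negligible compared with $n$ \emph{however small $\nu$ may be}.

The walk needs $\barf$ to accuracy $T$ at every step, and a fresh estimate would cost $T^{-2}$ observations. This is the reason for the auxiliary points $x_j$. Comparing two points at distance $2^jh$ to accuracy $h$ costs about $4^j$ observations, and a random walk needs about $4^j$ steps to travel this distance. Each scale therefore has bounded average cost per step. Because the estimates $\xi_j$ are part of the state, the walk is exactly reversible when the calls to $D$ are independent. Estimation errors then change its invariant measure by only a bounded factor.

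\section{Application to Q-learning}

Consider a Markov decision process with finite state and input spaces, reward $r$ and discount factor $\gamma$. It is run under a fixed randomized policy for which $(X_n,U_n)$ is irreducible and aperiodic. Let $\Phi_{n+1}=(X_n,U_n,X_{n+1})$, and for an eligibility vector $\zeta$ with values in $\R^m$ define
\[
f(\theta,\Phi_{n+1})=\Bigl[r(X_n,U_n)+\gamma\max_uQ^\theta(X_{n+1},u)-Q^\theta(X_n,U_n)\Bigr]\zeta(\theta,X_n,U_n).
\]

\begin{corollary}
Suppose that $Q^\theta(x,u)$ and $\zeta(\theta,x,u)$ are Lipschitz and subanalytic in $\theta\in\Theta$, for each $(x,u)$. Then Theorem~\ref{t:main} applies. In particular, if the projected Bellman equation has a solution in $\Theta$, then the estimates converge a.s.\ to a solution, and the residual is of order $n^{-1/2}$ in probability.
\end{corollary}

\begin{proof}
Assumptions (A1) and (A2) are immediate. The field $\barf$ is obtained from $Q^\theta$ and $\zeta$ through finitely many sums, products and maxima, which gives (A3).
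\end{proof}

The hypothesis holds for networks of any depth with analytic activations and $\zeta=\nabla_\theta Q^\theta$. It also holds for ReLU and leaky ReLU networks with any $\zeta$ that does not depend on $\theta$. In the latter case no interior root is isolated: the incoming and outgoing weights of a hidden unit can be rescaled without changing $Q^\theta$, and if they all vanish then the outgoing weights are free. For analytic activations, Theorem~\ref{t:zap} applies when the maximum is replaced by a log-sum-exp.

\section{Conclusions}

For Lipschitz subanalytic fields, singularity and nonsmoothness impose no first-order cost on the residual bound available to a recursive algorithm. The conditions on the Jacobian in classical theory are needed for particular algorithms, and for translating a residual into a parameter error.

Several questions remain. The restart step is a blind search whose cost can be exponential in $d$, and no useful bound on the transient has been obtained. It is not known whether a recursion as simple as \eqref{e:TR} can achieve the universal rate without smoothness. The analysis excludes parameter-dependent exploration, and discontinuous eligibility vectors such as the gradient of a ReLU network. Finally, the results concern the solution of \eqref{e:root}. The quality of the resulting policy depends on the architecture and on the eligibility vector.

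\appendix
\section{Appendices}

The positive constants $c$ and $C$ may depend on the model and may change from line to line. They do not depend on $k$.

\subsection{Bounds on the noise}

Let $P$ be the transition kernel of $\{\Phi_n\}$, and let $g$ be a bounded vector-valued function with $\varpi(g)=0$. Under (A1), $\check g=\sum_{i\ge0}P^ig$ satisfies $\|\check g\|_\infty\le C\|g\|_\infty$, and
\begin{equation}\label{e:poisson}
\sum_{i=a+1}^bg(\Phi_i)=\sum_{i=a+1}^b\bigl[\check g(\Phi_i)-P\check g(\Phi_{i-1})\bigr]+P\check g(\Phi_a)-P\check g(\Phi_b).
\end{equation}
The terms in brackets are bounded martingale differences. As in \cite{glyorm}, Azuma's inequality gives, from any initial state,
\begin{equation}\label{e:hoeff}
\Prob\Bigl\{\Bigl\|\sum_{i=1}^Mg(\Phi_i)\Bigr\|>s\sqrt M\|g\|_\infty\Bigr\}\le Ce^{-cs^2},\qquad s\ge0 .
\end{equation}
By (A2) and \eqref{e:hoeff}, the process $\sqrt nN_n(\cdot)$ has sub-Gaussian increments with respect to Euclidean distance. Dudley's inequality in its tail form \cite[Theorem 8.1.6]{ver} gives
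\begin{equation}\label{e:dudley}
\Prob\Bigl\{\sup_{\theta\in\Theta}\|N_n(\theta)\|>s/\sqrt n\Bigr\}\le Ce^{-cs^2}.
\end{equation}

A call in stage $k$ is \emph{accurate} if
\begin{equation}\label{e:acc}
\bigl\|D_M(\theta,\theta')-[\barf(\theta)-\barf(\theta')]\bigr\|\le k\|\theta-\theta'\|/\sqrt M .
\end{equation}
Its \emph{ideal law} is its distribution for the stationary chain, conditioned on \eqref{e:acc}. Within a stage this law depends only on $(M,\theta,\theta')$.

\begin{lemma}\label{t:ideal}
Given the past, the distribution of a call in stage $k$ is within $Ce^{-ck}$ of its ideal law in total variation.
\end{lemma}

\begin{proof}
Each call begins at a stopping time. After the $k$ skipped observations, the chain is within $Ce^{-ck}$ of $\varpi$ by (A1). By (A2) and \eqref{e:hoeff}, the conditioning removes mass at most $Ce^{-ck^2}$.
\end{proof}

In the analysis we let the calls of a stage run to completion, even if they pass time $n_{k+1}$. Section~\ref{s:final} shows that this happens only finitely often.

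\subsection{Newton-Raphson paths through a singularity}

We use three classical results.
\begin{enumerate}
\item[(R1)] \emph{Uniformization} \cite[Theorem 0.1]{biemil}. A compact subanalytic set of dimension $d$ is the image of a compact analytic manifold of dimension $d$ under an analytic map.
\item[(R2)] \emph{Hironaka's theorem}, in the form given in \cite{ati} and \cite[Theorem 2.3]{wat}. Let $g$ be analytic and not identically zero near a point of $\R^d$. There is a proper analytic map $\pi$ from a $d$-dimensional manifold onto a neighborhood of that point, with the following property. Each point of the manifold has local coordinates in which both $g\circ\pi$ and $\det\partial\pi$ are monomials multiplied by non-vanishing analytic functions.
\item[(R3)] \emph{Uniform finiteness} \cite{biemil,vdm}. For a subanalytic map on a compact cube, the number of connected components of a fiber is bounded.
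\end{enumerate}

\begin{lemma}\label{t:charts}
Let $G\ge0$ be continuous and subanalytic on a cube $K\subset\R^d$. There are finitely many maps $\varphi\colon[0,1]^d\to K$, called charts, that are analytic near $[0,1]^d$ and whose images cover $K\cap\{G>0\}$. Each chart satisfies
\begin{equation}\label{e:mono}
G(\varphi(y))=a(y)\,y^\alpha,\qquad|\det\partial\varphi(y)|=b(y)\,y^\beta,\qquad y\in[0,1]^d,
\end{equation}
where $\alpha,\beta$ are multi-indices and $a,b$ are positive and analytic. Each chart has bounded multiplicity on $(0,1)^d$.
\end{lemma}

\begin{proof}
Apply (R1) to the graph of $G$. This gives a compact manifold and an analytic map $\psi$ from it onto $K$ such that $G\circ\psi$ is analytic. Discard the components on which $G\circ\psi\equiv0$, and those on which $\psi$ has rank less than $d$ everywhere. The latter have null image.

On the remaining components, apply (R2) in local coordinates to $(G\circ\psi)\det\partial\psi$. By unique factorization, each analytic factor of a monomial is a monomial times a non-vanishing function. Hence $G\circ\psi\circ\pi$ and $\det\partial(\psi\circ\pi)$ both have this form. By compactness and properness, finitely many closed coordinate cubes suffice. Splitting them into orthants, reflecting and rescaling gives \eqref{e:mono}.

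The union of the images is closed and contains almost every point of the relatively open set $K\cap\{G>0\}$. It therefore contains all of that set. Finally, $\varphi$ is a local diffeomorphism on $(0,1)^d$, so each point there is isolated in its fiber. Now (R3) bounds the multiplicity.
\end{proof}

Fix $\nu\in(0,1]$ with $\nu|\alpha|\le1$ in every chart. In a chart with $\alpha=0$, $G$ is bounded away from zero. In any other chart, consider the smallest coordinate that appears in $y^\alpha$. We find that for all sufficiently small $R$,
\begin{equation}\label{e:small}
G(\varphi(y))\le R\quad\Longrightarrow\quad y_j\le CR^\nu\ \text{ for some $j$ with $\alpha_j\ge1$}.
\end{equation}
The first consequence is that a short approximate Newton step always exists near a root.

\begin{lemma}\label{t:newton}
Let $\barf$ be analytic on $\R^d$ and let $K$ be a cube. There exist $\nu\in(0,1]$, $r_0>0$ and $C$ such that, for every $\theta\in K$ with $0<\|\barf(\theta)\|\le r_0$, some $v\in\R^d$ satisfies
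\[
\|v\|\le C\|\barf(\theta)\|^\nu,\qquad\|\barf(\theta)+A(\theta)v\|\le\tfrac12\|\barf(\theta)\|.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{t:charts} to $G=\|\barf\|$. Write $\theta=\varphi(y)$, and take $j$ from \eqref{e:small} with $R=\|\barf(\theta)\|$. The analytic function $\barf\circ\varphi$ is $O(y^\alpha)$ on the cube. By Taylor's formula it equals $y^\alpha q(y)$, where $q$ is smooth and $\|q\|=a$. Put $v=-y_j\partial_j\varphi(y)/\alpha_j$. The chain rule gives
\[
\barf(\theta)+A(\theta)v=-y_j\,y^\alpha\,\partial_jq(y)/\alpha_j .
\]
The norm of the right side is at most $Cy_j\|\barf(\theta)\|$, and $\|v\|\le Cy_j$. Both claims follow from \eqref{e:small} when $r_0$ is small.
\end{proof}

The second consequence is a Poincar\'e inequality, which requires no smoothness. Let $K=[-1,2]^d$. We say that $G\colon\R^d\to\R_+$ has \emph{property (P)} if there are constants $C,\kappa,r_0>0$ and $\nu\in(0,1]$ for which the following holds. Let $0<r<R\le r_0$, $T>0$, $\rho\ge R^\nu$ and $x^\circ\in\R^d$. Then every Lipschitz function $u$ that vanishes outside $K\cap\{r<G\le R\}$ satisfies
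\begin{equation}\label{e:P}
\int u^2w\,dx\le C\Bigl(\frac Rr\Bigr)^{\kappa}R^{2\nu}\int\|\nabla u\|^2w\,dx,\qquad
w(x)=\exp\Bigl(-\frac{G(x)}T-\frac{\|x-x^\circ\|}\rho\Bigr).
\end{equation}

\begin{lemma}\label{t:P}
(i) Under (A2) and (A3), $F$ has property (P).

(ii) Under the assumptions of Theorem~\ref{t:main}(iii), $\|\barf+\Delta\|$ has property (P), with constants that are uniform over all sufficiently small $\Delta\in\R^d$.
\end{lemma}

\begin{proof}
(i) The function $F$ is subanalytic on $K$, so Lemma~\ref{t:charts} applies. For each chart, and each $j$ with $\alpha_j\ge1$, let
\[
Y_j=\{y\in(0,1)^d:F(\varphi(y))\le R,\ y_j\le CR^\nu\}.
\]
By \eqref{e:small} and the area formula, the left side of \eqref{e:P} is at most the sum of the finitely many integrals
\[
I_j=\int_{Y_j}(u^2w)(\varphi(y))\,|\det\partial\varphi(y)|\,dy .
\]
Let $y^s$ denote $y$ with its $j$th coordinate multiplied by $s\in(0,1]$. For $y\in Y_j$ and small $r_0$,
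\[
s\,\partial_s\log F(\varphi(y^s))=\alpha_j+sy_j\,(\partial_j\log a)(y^s)\ge\tfrac12,\qquad\|\partial_s\varphi(y^s)\|\le CR^\nu .
\]
The first bound gives $F(\varphi(y^s))\le\sqrt s\,F(\varphi(y))$. Hence $u(\varphi(y^{s_0}))=0$ for $s_0=(r/R)^2$. Since $\rho\ge R^\nu$, the two bounds also give $w(\varphi(y))\le Cw(\varphi(y^s))$.

The chain rule holds on almost every path because $\varphi$ is a local diffeomorphism. By Cauchy-Schwarz, for a.e.\ $y\in Y_j$,
\[
(u^2w)(\varphi(y))\le CR^{2\nu}\int_{s_0}^1(\|\nabla u\|^2w)(\varphi(y^s))\,ds .
\]
From \eqref{e:mono} we have $|\det\partial\varphi(y)|\le Cs^{-\beta_j}|\det\partial\varphi(y^s)|$. The substitution $y\mapsto y^s$ contributes a further factor $s^{-1}$. The area formula and bounded multiplicity then give
\[
I_j\le CR^{2\nu}s_0^{-\beta_j-1}\int\|\nabla u\|^2w\,dx ,
\]
which proves \eqref{e:P}.

(ii) By invariance of domain, $\barf$ has a bi-Lipschitz inverse on a ball around the origin. The root is unique and interior. So for small $\Delta$ and $R$, the set $\{\|\barf+\Delta\|\le R\}$ is the image of $\{\|y\|\le R\}$ under $\varphi(y)=\barf^{-1}(y-\Delta)$. Repeat the argument of (i) with $y^s=sy$ and $s_0=r/R$. The speed of the path is at most $CR$, and $|\det\partial\varphi|$ is bounded above and below a.e. This gives \eqref{e:P} with $\nu=1$ and $\kappa=d$.
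\end{proof}

\subsection{Proof of Theorem~\ref{t:zap}}

It suffices to work on the event that $\{\theta_k\}$ remains in a fixed cube. The martingales below are stopped on exit from this cube. The constants implicit in $O(\cdot)$ may depend on the sample path. Put $\omega_k=\sqrt{\log\log k}/k$, which is of the order claimed in (i).

\paragraph{Estimation error}
Let $\bar g(\theta)=\varpi(g(\theta,\cdot))$, $\tilde g=g-\bar g$, and $e_k=\widehat g_k-\bar g(\theta_k)$. From \eqref{e:TRa},
\begin{gather}
t_ke_k=t_{k-1}e_{k-1}+W_k,\qquad W_k=\sum_{i=t_{k-1}+1}^{t_k}\chi_k(\Phi_i),\label{e:err}\\
\chi_k(z)=\tilde g(\theta_k,z)+\tfrac{k-1}2\bigl[\tilde g(\theta_k,z)-\tilde g(\theta_{k-1},z)\bigr].\notag
\end{gather}
The function $\chi_k$ has zero mean and is determined before block $k$. It is bounded uniformly in $k$, because $\|\theta_k-\theta_{k-1}\|\le1/(k-1)$.

By \eqref{e:poisson}, $\sum_{j\le k}W_j$ is a martingale with $t_k$ bounded increments, plus a term $O(k)$. The upper law of the iterated logarithm shows that this sum is $O(k^2\omega_k)$, and so $e_k=O(\omega_k)$. Also $\|W_k\|^2=O(k\log k)$, by \eqref{e:hoeff} and Borel-Cantelli.

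\paragraph{A drift inequality}
Define $r_k=\|\haf_k\|$ and $p_k=\haf_k+\haA_kv_k$, so that $\|p_k\|\le r_k$. Let $\lambda_k=p_k/\|p_k\|$, with $\lambda_k=0$ if $p_k=0$. Write $W^f_k$ for the $f$-component of $W_k$. Taylor's formula and \eqref{e:err} give
\begin{equation}\label{e:hafstep}
\haf_{k+1}=p_k+W^f_{k+1}/t_{k+1}+O(\omega_k/k).
\end{equation}
The vector $\lambda_j$ is determined before block $j+1$, so the preceding argument also gives $\sum_{j\le k}\lambda_j^\tr W^f_{j+1}=O(k^2\omega_k)$. By summation by parts, the tail $m_k=\sum_{j\ge k}\lambda_j^\tr W^f_{j+1}/t_{j+1}$ is well defined and is $O(\omega_k)$.

Put $s_k=r_k+m_k$. The quantities $s_k$, $r_k$ and $\|\barf(\theta_k)\|$ differ by $O(\omega_k)$. Fix a large constant $C_1$ and consider large $k$. If $s_k<C_1\omega_k$, then \eqref{e:hafstep} gives $s_{k+1}\le C_2\omega_k$ for a constant $C_2$.

If $s_k\ge C_1\omega_k$, then $\|p_k\|\ge r_k-\|\haA_k\|/k\ge1/k$. Apply the inequality $\|p+w\|\le\|p\|+p^\tr w/\|p\|+\|w\|^2/(2\|p\|)$ to \eqref{e:hafstep} to obtain
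\begin{equation}\label{e:drift}
s_{k+1}\le s_k-(r_k-\|p_k\|)+O(k^{-2}\log k).
\end{equation}
The last term is summable, and $\liminf s_k\ge0$. The two cases together show that $s_k$ converges, and hence so does $\|\barf(\theta_k)\|$.

\paragraph{The two alternatives}
Suppose that the limit is positive and that (ii) fails. Then $\|\haA_k^\tr\haf_k\|$ is eventually bounded away from zero. A step of length $1/k$ in the direction $-\haA_k^\tr\haf_k$ shows that $r_k-\|p_k\|\ge c/k$. This contradicts \eqref{e:drift}.

Suppose that the limit is zero, and that $s_k\ge C_1\omega_k$. For $C_1$ and $k$ large, Lemma~\ref{t:newton} provides $v$ with $\|v\|\le Cr_k^\nu$ and $\|\haf_k+\haA_kv\|\le\frac34r_k$. Scale $v$ into the trust region. Convexity of the norm and $kr_k^\nu\ge1$ give
\[
r_k-\|p_k\|\ge\frac{r_k}4\min\Bigl\{1,\frac1{Ckr_k^\nu}\Bigr\}\ge\frac{c\,s_k^{1-\nu}}k .
\]
Since $s_k\ge1/k$ and $s_k\to0$, the right side is eventually larger than $2s_k/k$ plus the error term in \eqref{e:drift}. Therefore, for all large $k$,
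\[
s_{k+1}\le\max\{(1-2/k)s_k,\ C_2\omega_k\}.
\]
As $(1-2/k)\omega_k\le\omega_{k+1}$, induction gives $s_k=O(\omega_k)$, which is (i).\qed

\subsection{Analysis of the walk}

\begin{proposition}\label{t:walk}
Assume (A1) and (A2), and let $G$ be a Lipschitz function with property (P). There exist $k_0$ and $c>0$, depending on $G$ only through its Lipschitz constant and the constants in (P), such that the following holds for $k\ge k_0$.

Suppose that $\Walk(\theta,y,T)$ is called in stage $k$, and put $\Delta=y-\barf(\theta)$. Suppose that for some real number $c_0$,
\begin{equation}\label{e:hyp}
G(\theta)\le2T,\qquad\sup_{x\in\R^d}\bigl|\,\|\barf(x)+\Delta\|-c_0-G(x)\bigr|\le T .
\end{equation}
Then, with conditional probability at least $1-e^{-ck}$, the output $\theta'$ satisfies $\|\theta'-\theta\|\le k^{-6}$ and
\begin{equation}\label{e:out}
\|\barf(\theta')+\Delta\|\le\sup\bigl\{\|\barf(x)+\Delta\|:G(x)\le T/k^6\bigr\}+2T/k^6 .
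\end{equation}
\end{proposition}

\begin{proof}
The temperature satisfies $k^5/\sqrt n\le T\le4n^{-1/(5d)}$. Hence $h\ge k^{-5}/\sqrt n$, and
\begin{equation}\label{e:J}
4^J\le n/k^6,\qquad J=O(\sqrt k).
\end{equation}
There are at most $2B=e^{O(\sqrt k)}$ calls. By Lemma~\ref{t:ideal}, at a cost of $e^{-ck}$ in probability we may assume that each call is drawn afresh from its ideal law.

\medskip\noindent\emph{Step 1: Reversibility.}
The configuration $x=(x_0,\dots,x_{J-1})$ moves on the lattice $\mathbb L=\prod_{j<J}(\theta+2^jh\mathbb Z^d)$. Let $\Gamma_x$ be the product of the ideal laws of $D_{4^j}(x_j,x_{j+1})$ over $j<J$. Subtract $c_0/T$ from $H$, which does not change the dynamics. Define
\[
\mu(x,d\xi)=e^{-H(x,\xi)}\,\Gamma_x(d\xi).
\]
Under $\mu$, the flow from $(x,\xi)$ to $(x',\xi')$ is the product of the following factors: the proposal probability, the law of the unchanged estimates, the laws of the old and of the new values of the changed estimates, and $\min\{e^{-H(x,\xi)},e^{-H(x',\xi')}\}$. This product is symmetric in the two states. So the transition kernel $\mathcal K$ of the walk is reversible with respect to $\mu$.

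Define the noise-free energy and two subsets of $\mathbb L$:
\[
H^\circ(x)=G(x_0)/T+E(x),\qquad\mathcal A=\{H^\circ\le k\},\qquad\mathcal D=\{x\in\mathcal A:G(x_0)>T/k^6\}.
\]
We use the same symbols for the corresponding sets of pairs $(x,\xi)$. On a cell of $\mathbb L$, the oscillation of $H^\circ$ is at most $Ch/T+3\sqrt d\,J/k\le1$.

Let $\partial\mathcal A$ denote the lattice points outside $\mathcal A$ that have a neighbor in $\mathcal A$. On $\mathcal A\cup\partial\mathcal A$ we have $E\le2k$. Summing \eqref{e:acc} over the links gives
\begin{equation}\label{e:track}
\Bigl\|y+\sum_j\xi_j-[\barf(x_0)+\Delta]\Bigr\|\le\sum_j\frac{k\|x_j-x_{j+1}\|}{2^j}=k^2hE(x)\le T/k^6 .
\end{equation}
With \eqref{e:hyp}, this yields $|H-H^\circ|\le2$ on $\mathcal A\cup\partial\mathcal A$. On $\mathcal A$ we also have
\begin{equation}\label{e:near}
\|x_0-\theta\|\le k2^Jh\,E(x)\le k^{-6}.
\end{equation}
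At the initial state $o$ all links have length zero, and their ideal laws are point masses at zero. So $o$ is an atom of $\mu$. Since $H^\circ\le2$ there, $\mu(o)\ge e^{-4}$.

\medskip\noindent\emph{Step 2: The walk remains in $\mathcal A$.}
Summing successively over $x_0,\dots,x_{J-1}$ and using \eqref{e:J},
\[
\sum_{x\in\mathbb L}e^{-E(x)/2}\le(Ck)^{dJ}=e^{o(k)} .
\]
Since $G\ge0$, it follows that $\mu(\mathcal A)\le e^{o(k)}$ and $\mu(\partial\mathcal A)\le e^{-k/2+o(k)}$.

By invariance of $\mu$, the distribution of the walk at any time is at most $\mu/\mu(o)$. The probability of leaving $\mathcal A$ within $B$ steps is therefore at most
\[
B\mu(\partial\mathcal A)/\mu(o)\le e^{-k/2+o(k)} .
\]

\medskip\noindent\emph{Step 3: A Poincar\'e inequality on the lattice.}
For $u\colon\mathbb L\to\R$ define
\[
\mathcal E(u)=\sum_{j<J}4^{-j}\sum_{x\sim_jx'}e^{-H^\circ(x)}\,[u(x)-u(x')]^2 ,
\]
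where $x\sim_jx'$ means that $x$ and $x'$ differ by one step of the $j$th point. We claim that
\begin{equation}\label{e:lattice}
\sum_xu(x)^2e^{-H^\circ(x)}\le\frac{Cn}{k^6}\,\mathcal E(u)\qquad\text{whenever $u$ is supported on $\mathcal D$.}
\end{equation}

Extend $u$ to $\R^{dJ}$ by multilinear interpolation, and normalize Lebesgue measure so that each cell has volume one. Two facts hold on each cell.
\begin{itemize}
\item The average of $u$ over the vertices equals the integral of $u$. By the Poincar\'e inequality on the discrete cube, the variance of $u$ over the vertices is at most the sum, over the $dJ$ directions, of the mean squared increment along the edges in that direction.
\item A partial derivative of $u$ in a coordinate of $x_j$ is a convex combination of the corresponding edge increments, divided by $2^jh$. By Jensen's inequality, its square integral is at most $4^{-j}h^{-2}$ times the mean squared increment along those edges.
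\end{itemize}
Multiply by $e^{-H^\circ}$, which is constant on a cell up to a factor $e$, and sum over the cells:
\begin{align}
\sum_xu(x)^2e^{-H^\circ(x)}&\le C\int u^2e^{-H^\circ}+C4^J\mathcal E(u),\label{e:int1}\\
\sum_{j<J}\int\|\nabla_{x_j}u\|^2e^{-H^\circ}&\le Ch^{-2}\mathcal E(u).\label{e:int2}
\end{align}
The constants do not depend on $J$.

Now fix the offsets $x_j-x_0$ for $1\le j<J$, and regard $u$ as a function of $x_0$ alone. Its gradient is $\sum_j\nabla_{x_j}u$. As $x_0$ varies, only the last link changes its length. Hence $e^{-H^\circ}$ is proportional to the weight $w$ in \eqref{e:P}, with $\rho=k2^{J-1}h\ge k^{-7}/4$.

By \eqref{e:near} and the Lipschitz continuity of $G$, this function of $x_0$ vanishes outside $K\cap\{r<G\le R\}$, where $r=T/(2k^6)$ and $R=2kT$. Since $T\le4n^{-1/(5d)}$, we have $R\le r_0$ and $R^\nu\le\rho$ for large $k$. Apply \eqref{e:P}, integrate over the offsets, and use Cauchy-Schwarz and \eqref{e:int2}:
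\[
\int u^2e^{-H^\circ}\le C(4k^7)^\kappa(2kT)^{2\nu}Jh^{-2}\,\mathcal E(u)\le k^CT^{2\nu-2}\,\mathcal E(u)\le k^Cn^{1-\nu}\,\mathcal E(u).
\]
For large $k$ we have $k^Cn^{1-\nu}\le n/k^6$. Together with \eqref{e:int1} and \eqref{e:J}, this proves \eqref{e:lattice}.

\medskip\noindent\emph{Step 4: The walk leaves $\mathcal D$.}
Let $g\in L^2(\mu)$ be supported on $\mathcal D$, and put $u(x)=\bigl(\int g(x,\xi)^2\,\Gamma_x(d\xi)\bigr)^{1/2}$. If $\xi\sim\Gamma_x$ and $\xi'$ is the proposal for a move to $x'$, then $\xi'\sim\Gamma_{x'}$. The triangle inequality in $L^2$ gives
\[
\E\bigl[(g(x,\xi)-g(x',\xi'))^2\bigr]\ge[u(x)-u(x')]^2 .
\]
On each edge with an endpoint in $\mathcal D$, Step~1 shows that $\min\{e^{-H(x,\xi)},e^{-H(x',\xi')}\}\ge e^{-3}e^{-H^\circ(x)}$. The other edges contribute nothing. Hence \eqref{e:lattice} gives
\[
\langle g,(I-\mathcal K)g\rangle_\mu\ge c\,\mathcal E(u)\ge\frac{ck^6}n\|g\|_\mu^2 .
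\]
The kernel $\mathcal K$ killed outside $\mathcal D$ is self-adjoint and preserves positivity. Its norm on $L^2(\mu)$ is therefore at most $1-ck^6/n$. It follows that the walk remains in $\mathcal D$ for $B$ steps with probability at most
\[
\bigl(\mu(\mathcal D)/\mu(o)\bigr)^{1/2}(1-ck^6/n)^B\le e^{o(k)-ck^2}.
\]

By Steps 2 and 4, with probability at least $1-e^{-ck}$ the walk stays in $\mathcal A$ and visits a state with $G(x_0)\le T/k^6$. The returned state has an estimated residual no larger than that of this state. Applying \eqref{e:track} to both gives \eqref{e:out}. The projection $\Pi$ does not change $\barf$ or increase the distance to $\theta$, so \eqref{e:near} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:final}

Write $S_k(\theta)=\sum_{i=n_k+1}^{n_{k+1}}[f(\theta,\Phi_i)-\barf(\theta)]$. For large $k$, stage $k$ contains at most $k$ walks.

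\begin{lemma}\label{t:good}
Almost surely, the following hold for all large $k$.
\begin{enumerate}
\item[(a)] The calls of stage $k$ finish by time $n_{k+1}$, and all of them are accurate.
\item[(b)] Some point $\theta'$ drawn in the restart step satisfies $F(\theta')\le\tau/4$.
\item[(c)] For all $\theta,\theta'\in\Theta$, we have $\|S_k(\theta)\|\le k\sqrt{n_k}$ and $\|S_k(\theta)-S_k(\theta')\|\le k\sqrt{n_k}\|\theta-\theta'\|+1$.
\item[(d)] Every walk of stage $k$ that starts with $F(\theta)\le T$ and $\|\Delta\|\le T$ returns $\theta'$ satisfying
\begin{equation}\label{e:gain}
\|\theta'-\theta\|\le k^{-6},\qquad F(\theta')\le2\|\Delta\|+3T/k^6 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In each case the failure probabilities are summable in $k$.

(a) The expected number of observations used in one step of a walk is at most $\sum_{j<J}4^{-j}(4^j+k)=O(k)$. The expected number used by all calls of the stage is thus $O(k^2B)=O(n/k^2)$. Since $n_{k+1}-n_k\ge cn/\sqrt k$, Markov's inequality bounds the probability of an overrun by $O(k^{-3/2})$. Accuracy follows from Lemma~\ref{t:ideal} and a union bound over $e^{O(\sqrt k)}$ calls.

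(b) By Lipschitz continuity, each draw succeeds with probability at least $c\tau^d=cn^{-1/5}$. There are at least $\sqrt n/k^2$ draws.

(c) Apply \eqref{e:hoeff} to all points, and all pairs of points, in a grid of mesh $n^{-2}$. There are $e^{O(\sqrt k)}$ of these. Then extend to $\Theta$ using (A2).

(d) Apply Proposition~\ref{t:walk} with $G=F$ and $c_0=\min_\Theta\|\barf\|$. Property (P) holds by Lemma~\ref{t:P}(i).
\end{proof}

Fix a sample path on which the conclusions of the lemma hold.

\paragraph{A preliminary bound}
Let $\Delta_k=\haf_k-\barf(\theta_k)$, and let $\delta_k$ be the error of the call in \eqref{e:avg}. For large $k$,
\begin{equation}\label{e:Delta}
n_{k+1}\Delta_{k+1}=n_k\Delta_k+S_k(\theta_k)+n_{k+1}\delta_k,\qquad\|\delta_k\|\le k^3\|\theta_{k+1}-\theta_k\|/\sqrt{n_k}.
\end{equation}
Since $\Theta$ is bounded, summation and (c) give $\Delta_k=O(k^4/\sqrt{n_k})$.

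Let $T_k=k^5/\sqrt{n_k}$ denote the last temperature of stage $k$. The input error of a walk started at $\theta$ satisfies
\begin{equation}\label{e:input}
\|\Delta-\Delta_k\|\le k^3\|\theta-\theta_k\|/\sqrt{n_k}.
\end{equation}
Hence $\|\Delta\|\le T_k/8$ for every walk of stage $k$, once $k$ is large.

\paragraph{Proof of (i)}
Each score in the restart step, and also $\|\haf_k\|$, differs from the true residual by at most $\|\Delta_k\|+k\sqrt d\,B^{-1/4}$. This is at most $\tau/4$ for large $k$. Two conclusions follow. By (b), the restart step ends with $F(\theta)\le2\tau$. Moreover, it leaves $\theta_k$ in place whenever $F(\theta_k)\le\tau/2$.

The first temperature exceeds $2\tau$, so the first walk starts with $F(\theta)\le T$. By \eqref{e:gain} it ends with $F(\theta')\le T/2$, and $T/2$ is the next temperature. By induction, (d) applies to every walk of the stage, and $F(\theta_{k+1})\le T_k/2$.

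For large $k$ this is less than half the value of $\tau$ in stage $k+1$. So the restart step moves the parameter only finitely often. From then on,
\begin{equation}\label{e:move}
\|\theta-\theta_k\|\le k^{-5}\qquad\text{for each value taken by $\theta$ in stage $k$, including $\theta_{k+1}$.}
\end{equation}
It follows that $\theta_k\to\theta_\infty$, with $\|\theta_k-\theta_\infty\|=O(k^{-4})$ and $F(\theta_\infty)=0$.

\paragraph{Proof of (ii)}
Substituting \eqref{e:move} and (c) into \eqref{e:Delta} gives
\[
n_{j+1}\Delta_{j+1}-n_j\Delta_j=S_j(\theta_\infty)+O(j^{-2}\sqrt{n_j}).
\]
By dominated convergence, $\sum_{j<k}j^{-2}\sqrt{n_j/n_k}\to0$. Consequently $\Delta_k=N_{n_k}(\theta_\infty)+o(n_k^{-1/2})$. By \eqref{e:input} and \eqref{e:move}, the last walk of stage $k$ has input error
\begin{equation}\label{e:last}
\Delta=N_{n_k}(\theta_\infty)+o(n_k^{-1/2}).
\end{equation}
Since $T_k/k^6=o(n_k^{-1/2})$, the bound \eqref{e:gain} yields \eqref{e:main}.

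Tightness follows from \eqref{e:dudley} and $n_{k+1}/n_k\to1$. The almost sure rate follows from \eqref{e:dudley} with $s=C\sqrt{\log k}$ and Borel-Cantelli, because $\log k\sim2\log\log n_k$.

\paragraph{Proof of (iii)}
In this case $F=\|\barf\|$ and $\theta_\infty=\theta^*$. Apply Proposition~\ref{t:walk} to the last walk of each stage, now with $G=\|\barf+\Delta\|$ and $c_0=0$. Whenever $F(\theta)\le T_k$ and $\|\Delta\|\le T_k$, the hypotheses \eqref{e:hyp} hold, and Lemma~\ref{t:P}(ii) provides (P) with uniform constants for large $k$. By Borel-Cantelli, almost surely
\[
\|\barf(\theta_{k+1})+\Delta\|\le3T_k/k^6\qquad\text{for all large $k$.}
\]
Combining this with \eqref{e:last},
\[
\barf(\theta_{k+1})=-N_{n_k}(\theta^*)+o(n_k^{-1/2})\qquad\text{a.s.}
\]
The first limit now follows from the CLT for uniformly ergodic chains.

If $\barf$ is differentiable at $\theta^*$, the bi-Lipschitz property implies that $A_*$ is nonsingular and that $\|\theta_k-\theta^*\|\le C\|\barf(\theta_k)\|$ for large $k$. Therefore $\theta_k-\theta^*=A_*^{-1}\barf(\theta_k)+o(\|\barf(\theta_k)\|)$, which gives the second limit.\qed

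\end{document}
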